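# The Approximation Threshold of Susceptance-Weighted Voltage Unbalance Attenuation by Multiple Inverters Is Z/X

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well many inverters can attenuate voltage unbalance in a network under current and active power limits. The cost is the susceptance-weighted norm of the negative-sequence bus voltages. The network is linear, reciprocal and net inductive, with arbitrary topology. For a single inverter, this nonconvex program was solved by Guo, Pal and Jabr. We determine its exact approximability on networks. Let $\rho$ be the R/X ratio of the network, defined spectrally, and let $\kappa=\sqrt{1+\rho^2}$, which is Z/X for a single line. A local reactive-current rule that uses no storage, communication or grid model has a unique equilibrium voltage, and its cost is at most $\kappa$ times the global optimum. Our main result is the converse: for every rational $\rho>0$, guaranteeing any factor below $\kappa$ is NP-hard. This holds on meshed networks of resistive-inductive lines with a common R/X ratio, in which some inverters have storage and the others have none. Thus, unless P = NP, no efficient centralized method has a better worst-case factor than the local rule. For a common R/X ratio, we also show that a single inverter is the worst network for the rule at every attenuation level. With ideal current tracking and sequence extraction, a limited integrator reaches the equilibrium voltage from every admissible initial state, under an explicit gain bound.

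## I. Introduction

Voltage unbalance (VU) raises losses and shortens the life of machines and converters [1]. Inverter-based resources (IBRs) can reduce it by injecting negative-sequence current. On a resistive-inductive grid the most effective current has an active component, so the IBR must absorb power. An IBR without storage cannot do this.

Rule-based strategies use droop or integral feedback, and several of them share the effort among many IBRs [2]–[4]. They come without a bound on the distance to the optimum. Optimal strategies for one current-limited inverter appear in [5], [6]. Guo, Pal and Jabr [7] added the power and feasibility constraints and found the global optimum of optimal VU attenuation (OVUA) for one inverter. It has three stages: full mitigation (O1), full current matched to the impedance angle (O2), and full current at the absorption limit (O3). They left network-level coordination and model-free implementation open.

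The first question is how much is lost when each inverter acts alone. Recent work proves that converters pursuing their own objectives have a Nash equilibrium [8]. An equilibrium can be poor, however. In Section V, two inverters each sit at the optimum of [7] and leave substantial VU that could be removed completely. In positive-sequence Volt/VAR control, local rules can fail to meet attainable voltage limits [9], although on linearized models they minimize a network-weighted voltage error [10], [11]. That linearization is unavailable here, because negative-sequence voltages are driven toward zero and their angles are unrestricted.

The second question is how much a central coordinator could recover. Unbalance-aware optimal power flow is usually treated numerically [12]. AC power flow feasibility is NP-hard [13], [14], and inapproximability is known for discrete demands [15]. These results do not settle OVUA, whose variables are continuous and which is always feasible.

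We show that, in the worst case, the two questions have the same answer. The contributions are as follows.

1. On every reciprocal, net inductive network, a local rule is within the factor $\kappa=\sqrt{1+\rho^2}$ of the optimal susceptance-weighted voltage. It achieves full mitigation whenever that is possible (Theorem 1). For a common R/X ratio, we find its exact worst case at every attenuation level. For a single source of VU, we add a bus-by-bus guarantee against dispatches that reverse no voltage (Theorem 2).
2. Every factor below $\kappa$ is NP-hard to guarantee, already on meshed line networks with a common R/X ratio and a mix of inverters with and without storage (Theorem 3). This is the main result. We know of no earlier exact approximation threshold for a continuous AC power flow problem.
3. Under ideal current tracking and sequence extraction, a local integrator implements the rule with global convergence. The sampled version needs a gain bound. For a common R/X ratio, the continuous version converges for all gains, with line dynamics included (Theorem 4).

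The upper bounds adapt classical tools: monotone networks [16], Céa-type estimates for variational inequalities [17], and Kato's inequality [18]. The first part of Theorem 2 parallels the topology independence of the price of anarchy [19]. The lower bound starts from the hardness of hypergraph vertex cover [20]. Its new ingredient is the use of the loss-of-synchronism (LoS) boundary studied in [7] as a high-gain constraint.

Section II states the problem and Section III gives the optimality analysis. Section IV presents the controller, and Section V gives worked examples. Proofs are in the appendices.

## II. Problem Statement

### A. System Model

All voltages and currents are per-unit negative-sequence phasors, and $^*$ denotes the conjugate transpose. There are $n$ buses. Inverter $i$ is located at bus $k(i)$, injects the current $I_i$, and has the rating $\overline I_i>0$. A bus may host any number of inverters, including none. Put

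$$J_k=\sum_{i:\,k(i)=k}I_i,\qquad \overline J_k=\sum_{i:\,k(i)=k}\overline I_i,\qquad P_i=\operatorname{Re}\big(V_{k(i)}I_i^*\big).$$

The power limits satisfy $-\infty\le\underline P_i\le0\le\overline P_i\le\infty$. An inverter is *storage-free* if $\underline P_i=0$.

### B. Physics of the Network

The grid is a Thévenin multiport with open-circuit voltage $V_g\in\mathbb C^n$ and admittance matrix $Y=G-jB$:

$$J=Y(V-V_g)=J^b+YV,\qquad J^b:=-YV_g. \tag{1}$$

The *balancing current* $J^b$ is the injection that gives $V=0$. Either $V_g$ or $J^b$ specifies the disturbance.

We assume that $G$ and $B$ are real symmetric (*reciprocal*) and that $B\succ0$ (*net inductive*). Let $\rho$ be the spectral radius of $B^{-1}G$, and define

$$\kappa=\sqrt{1+\rho^2},\qquad \|V\|=\sqrt{V^*BV}.$$

For a network of resistive-inductive branches, $\rho$ is at most the largest branch R/X ratio.

A network is *uniform* if all its branches, including those to the reference node, are series R–L lines with R/X $=\rho>0$. A line of *weight* $b>0$ then has admittance $(\rho-j)b$. Hence $Y=(\rho-j)B$, $\kappa=Z/X$, and

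$$\|V\|^2=\sum_{\text{lines }kl}b_{kl}|V_k-V_l|^2, \tag{2}$$

with the reference node at zero voltage.

### C. Network OVUA Model

The problem is

$$\mathbf{P0}:\quad \min_{I,V}\ \|V\|\quad\text{s.t.}\quad (1),\quad |I_i|\le\overline I_i,\quad \underline P_i\le P_i\le\overline P_i .$$

Let **P1** be the relaxation without power limits. Write $v_0$ and $v_1$ for the two optimal values, and put $v_g=\|V_g\|$. Since $I=0$ is feasible, $v_1\le v_0\le v_g$.

For one bus and one inverter, P0 is the program of [7]. Consider next a uniform network with a balanced source and unbalanced load currents. There, $\rho\|V\|^2$ is the negative-sequence line loss. A weighting of the same type is used in [10], [11]. The cost also bounds each bus voltage, since $|V_k|^2\le(B^{-1})_{kk}\|V\|^2$.

As in [7], we make two modeling assumptions.

- The positive-sequence control is fixed, and the limits describe the capacity left for the negative sequence.
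- Converter losses are neglected, and $P_i$ is averaged over a cycle.

## III. Optimality Analysis

### A. A Local Rule and Full Mitigation

Consider the rule

$$\mathbf{R}:\qquad I_i=j\overline I_i\frac{V_{k(i)}}{|V_{k(i)}|}\ \text{ if }V_{k(i)}\ne0,\qquad |I_i|\le\overline I_i\ \text{ if }V_{k(i)}=0 .$$

Each inverter acts as a shunt reactor whose reactance is lowered until either the current saturates or the voltage vanishes. The first branch is the maximum reactive current strategy of [6]. Used alone, it can have no equilibrium [7]. The second branch removes this defect. An *equilibrium* is a solution of (1) and R.

**Theorem 1.** *On every reciprocal, net inductive network, R has an equilibrium, and the equilibrium voltage $V^r$ is unique. Every equilibrium has $P_i=0$ for all $i$, so it is feasible for P0. Its cost $v_r:=\|V^r\|$ satisfies*

$$v_r\le\kappa v_1\le\kappa v_0. \tag{3}$$

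*In particular, $v_r=0$ if and only if $v_0=0$, and this holds if and only if $|J^b_k|\le\overline J_k$ for all $k$.*

The comparison with $v_1$ means that (3) holds even against a coordinator with unlimited storage at every inverter.

### B. Partial Attenuation

Far from full mitigation, (3) can be improved.

**Theorem 2.** *Let the network be uniform.*

1. *Let $h=v_g-v_0$ be the optimal attenuation. Then*

$$v_r\le\sqrt{v_g^2-(\rho h/\kappa)^2}-h/\kappa. \tag{4}$$

*In particular, $v_g-v_r\ge h/\kappa$. For every $0<h\le v_g$, equality in (4) is attained by one bus with one inverter that has no power limits.*

2. *Suppose that, after a common rotation, $BV_g$ is real and entrywise nonnegative. Let $V$ be feasible for P1, with $\operatorname{Re}V_k\ge0$ for all $k$. Then*

$$|V_{g,k}|-|V^r_k|\ \ge\ \frac1\kappa\big(|V_{g,k}|-|V_k|\big)\quad\text{at every bus }k. \tag{5}$$

The hypothesis on $V_g$ in part 2 holds when the VU has one origin, such as an upstream fault or a single unbalanced load. The hypothesis on $V$ excludes dispatches that overcompensate a bus.

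### C. The Exact Threshold

Rule R ignores both the network model and any installed storage. One would expect a coordinator that uses them to have a better guarantee. The next theorem rules this out for efficient algorithms, unless P = NP.

**Theorem 3.**

1. *Given a reciprocal, net inductive instance with rational data and a rational $\varepsilon>0$, one can compute in polynomial time an exactly feasible point of P0 with cost at most $(\kappa+\varepsilon)v_0$.*
2. *Fix rational numbers $\rho>0$ and $\varepsilon\in(0,1)$. It is NP-hard to distinguish*

$$v_0\le\frac{1+\varepsilon}{\kappa}\qquad\text{from}\qquad v_0>1-\varepsilon .$$

*This holds on uniform meshed networks with R/X $=\rho$, at most two inverters per bus, $\overline P_i=\infty$ and $\underline P_i\in\{0,-\infty\}$.*

*Consequently, unless P = NP, the infimum of the factors achievable for P0 in polynomial time, on networks with ratio $\rho$, is exactly $\sqrt{1+\rho^2}$.*

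Part 2 applies even to algorithms that only estimate $v_0$. The infinite limits may be replaced by large finite ones, because the feasible set of P1 is bounded.

### D. Geometric Illustration of the Reduction

The reduction combines three effects.

*Storage can act at a distance.* A storage-free *main* inverter is placed just short of full mitigation, behind a line to a *hub* bus. If the hub voltage is zero, the best cost is about $1$. If other inverters hold the hub at a suitable nonzero voltage, the absorption limit of the main inverter stops binding. The cost of that line then falls to $1/\kappa$.

*A mixed pair creates a binary choice.* Suppose a storage-free inverter and a smaller inverter with storage jointly carry a large current. Their bus voltage must avoid a wedge of directions in which too much power would be absorbed. The two sides of a thin wedge encode whether a vertex belongs to a cover.

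*The LoS boundary enforces the covering constraints.* Near that boundary, a tiny rotation of the voltage seen by a saturated storage-free inverter forces a much larger voltage across its line. This gain occurs only near one voltage amplitude, so we use a bank of *sensor* inverters tuned to a fine grid of amplitudes.

As a result, holding the hub away from zero is almost free if the hypergraph has a small vertex cover. If it has none, doing so is too costly to help.

## IV. Implementation

Let $\Pi_i$ be the projection onto the disk $|I_i|\le\overline I_i$, and let $\eta_i>0$ be a gain. The sampled controller is

$$I_i^{t+1}=\Pi_i\big(I_i^t+j\eta_iV^t_{k(i)}\big). \tag{6}$$

Its continuous counterpart is

$$\dot I_i=\eta_i\big(jV_{k(i)}-\lambda_iI_i\big),\qquad |I_i|\le\overline I_i,\quad \lambda_i\ge0,\quad \lambda_i\big(\overline I_i-|I_i|\big)=0. \tag{7}$$

Both are invariant under a constant rotation of the local frame. Each inverter may therefore use any frame synchronous with the grid. It never has to estimate the angle of a small negative-sequence voltage.

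For a uniform network with grid frequency $\omega$ and constant $V_g$, including the line dynamics replaces (1) by

$$V=V_g+(\rho+j)\mathbf XJ+\omega^{-1}\mathbf X\dot J,\qquad \mathbf X:=\kappa^{-2}B^{-1}. \tag{8}$$

**Theorem 4.** *Assume ideal current tracking and sequence extraction, and initial currents within the ratings. Let $J^r=J^b+YV^r$.*

1. *On a reciprocal, net inductive network, let $\Gamma$ be diagonal with $\Gamma_{kk}=\sum_{k(i)=k}\eta_i$. If $\Gamma\prec2B$, then (1) and (6) give $V^t\to V^r$ and $P_i^t\to0$.*
2. *On a uniform network, for arbitrary positive gains, every locally absolutely continuous solution of (7)–(8) on $[0,\infty)$ satisfies $J(t)\to J^r$ and $\int_0^\infty\|V-V^r\|^2dt<\infty$.*

Part 1 needs only a lower bound on the grid strength. The current limits hold at all times. The power limits are guaranteed at equilibrium, but not during the transient.

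## V. Validation

The following checks are closed-form calculations. No switching-level simulation is reported.

### A. Size of the Threshold

| R/X | 0.1 | 1/3 | 1 | 2 |
|---|---|---|---|---|
| $\kappa$ | 1.005 | 1.054 | 1.414 | 2.236 |

Take the test system of [7], with $Z=0.1$, R/X $=2$ and $\overline I=1.5$. For $V_g>0.15$, ample storage gives the voltage $V_g-Z\overline I$, and R gives $\sqrt{V_g^2-R^2\overline I^2}-X\overline I$. At $V_g=0.3$ these values are $0.150$ and $0.201$. At $V_g=0.16$ they are $0.0100$ and $0.0201$. Their ratio tends to $\kappa$ as $V_g\downarrow0.15$.

At $V_g=0.1$, maximum reactive current loses synchronism [7], whereas R achieves full mitigation.

### B. Individually Optimal Inverters Have No Finite Guarantee

Keep this grid with $|V_g|=0.3$, and connect two inverters rated $1.5$ to the bus. The first has ample storage and the second has none. By Theorem 1, R gives $V=0$.

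Now take $V=v>0$, $I_1=-1.5(R-jX)/Z$ and $I_2=1.5j$. The network equation becomes

$$|v+0.15+1.5(X-jR)|=0.3,$$

so $v\approx0.051$. With the other current held fixed, the two inverters see Thévenin voltages of magnitude $v+0.15$ and $|v+1.5(X-jR)|$. Both exceed $0.15$. By [7], the first inverter is therefore at its global optimum O2, and the second is at its global optimum O3. Neither can improve alone, although the joint optimum is zero.

## VI. Conclusion

For the susceptance-weighted cost on reciprocal, net inductive networks, we have shown the following.

1. Giving up storage, communication and the grid model together costs at most the factor $\sqrt{1+\rho^2}$. It costs nothing when full mitigation is possible.
2. Unless P = NP, no polynomial-time method guarantees a smaller factor, even with all three resources.

The hard instances are meshed, contain both kinds of inverter, and have widely spread parameters. Better factors remain possible for radial feeders or for entirely storage-free fleets. The threshold for the worst-bus cost $\max_k|V_k|$ is also not determined here.

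## Appendix A: Proof of Theorem 1

Rule R says exactly that $I_i$ maximizes $\operatorname{Re}(I_i^*\,jV_{k(i)})$ over its disk, with $V$ held fixed. Equivalently, for any $\eta_i>0$,

$$I_i=\Pi_i\big(I_i+j\eta_iV_{k(i)}\big). \tag{9}$$

The matrix $A:=jY=B+jG$ satisfies $\operatorname{Re}(x^*Ax)=\|x\|^2$, so $Y$ is invertible and $V$ is an affine function of $I$. The right side of (9) is thus a continuous self-map of a product of disks. Brouwer's theorem gives an equilibrium $(I^r,V^r)$. Both branches of R give $P_i=0$.

Let $(I,V)$ be feasible for P1. Summing the maximizing property over all inverters gives

$$\operatorname{Re}\big(j(J-J^r)^*V^r\big)\le0. \tag{10}$$

Since $J-J^r=Y(V-V^r)$, this is equivalent to

$$\operatorname{Re}\big(V^{r*}A(V-V^r)\big)\ge0. \tag{11}$$

If $V$ is another equilibrium voltage, add (11) to the same inequality with the roles exchanged. This gives $\|V-V^r\|^2\le0$, which proves uniqueness.

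Next, $B^{-1/2}AB^{-1/2}=\mathrm{Id}+jS$, where $S$ is real symmetric with spectrum in $[-\rho,\rho]$. Hence

$$|x^*Ay|\le\kappa\|x\|\|y\|,\qquad\text{and in particular}\qquad |(YV)_k|\le\kappa\sqrt{B_{kk}}\,\|V\|. \tag{12}$$

By (11) and (12), $v_r^2\le\operatorname{Re}(V^{r*}AV)\le\kappa v_r\|V\|$. This proves (3).

Finally, $V=0$ makes every power constraint hold. It is therefore feasible exactly when $|J_k^b|\le\overline J_k$ for all $k$. ∎

## Appendix B: Proof of Theorem 2

*Proof of Part 1.* For $t\ge0$, define

$$\psi(t)=\big|v_r+t(1-j\rho)/\kappa\big|.$$

This function is nondecreasing and 1-Lipschitz, and (4) is equivalent to $\psi(h)\le v_g$. If $v_r=0$, then $\psi(h)=h\le v_g$.

Otherwise, put $H=\sum_k\overline J_k|V_k^r|/(\kappa v_r)$. Rule R gives $V^{r*}J^r=j\kappa v_rH$. Substituting $J^r=(\rho-j)B(V^r-V_g)$ yields

$$V^{r*}BV_g=v_r\big(v_r+H(1-j\rho)/\kappa\big).$$

By the Cauchy–Schwarz inequality, $\psi(H)\le v_g$.

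An optimum $(I,V)$ of P0 satisfies $|V^{r*}B(V-V_g)|=|V^{r*}J|/\kappa\le v_rH$. Therefore

$$v_rv_0\ge|V^{r*}BV|\ge v_r\big(\psi(H)-H\big).$$

If $h\le H$, then $\psi(h)\le\psi(H)\le v_g$. If $h>H$, then $\psi(h)\le\psi(H)+h-H\le v_0+h=v_g$. This proves (4).

For the equality case, take one bus with $B=1$, $V_g=v_g$ and $\overline I=\kappa h$. The attainable voltages fill the disk of radius $h$ about $v_g$, so $v_0=v_g-h$. Equation (1) and R give $\psi(h)=v_g$. ∎

*Proof of Part 2.* The matrix $B$ is positive definite with nonpositive off-diagonal entries. Thus $B^{-1}\ge0$ entrywise, and $V_g\ge0$. Put

$$W=V_g+(\operatorname{Re}V-V_g)/\kappa\ \ge0 .$$

From $B(V-V_g)=J/(\rho-j)$ we obtain $(BW)_k\ge(BV_g)_k-\overline J_k/\kappa^2$.

Let $|V^r|$ be the vector of magnitudes. At a bus with $V_k^r\neq0$, put $u=V_k^r/|V_k^r|$. The sign pattern of $B$ and rule R give

$$(B|V^r|)_k\le\operatorname{Re}\big(u^*(BV^r)_k\big)\le(BV_g)_k+\overline J_k\operatorname{Re}\frac{j}{\rho-j}=(BV_g)_k-\frac{\overline J_k}{\kappa^2}.$$

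So $f=|V^r|-W$ satisfies $(Bf)_k\le0$ wherever $f_k>0$. Its positive part obeys $f_+^TBf_+\le f_+^TBf\le0$, and hence $f_+=0$. Thus $|V^r|\le W$, and (5) follows from $\operatorname{Re}V_k\le|V_k|$. ∎

## Appendix C: Proof of Theorem 3, Part 1

Let $L$ be the input length. Each bus current is shared among its inverters in proportion to their ratings. If $|J^b_k|\le\overline J_k$ for all $k$, return $V=0$. Otherwise (12) gives

$$v_1\ge\max_k\frac{|J_k^b|-\overline J_k}{\kappa\sqrt{B_{kk}}}\ge2^{-\mathrm{poly}(L)} .$$

Multiply all ratings by $1-\tau$, where $0<\tau<1/2$, and let $V^\tau$ be the resulting equilibrium voltage. Scaling an optimal current of P1 by $1-\tau$ and applying Theorem 1 gives $\|V^\tau\|\le\kappa(v_1+\tau v_g)$.

On the set $|J_k|\le(1-\tau)\overline J_k$, with $J$ and $V$ related by (1), consider

$$\Phi=(1-\tau)\sum_k\overline J_k|V_k|-\operatorname{Re}(jJ^*V)=\|V\|^2+(1-\tau)\sum_k\overline J_k|V_k|-\operatorname{Re}(jJ^{b*}V).$$

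The first form shows that $\Phi\ge0$, with equality at $V^\tau$. The second shows that $\Phi-\|V\|^2$ is convex, so $\Phi\ge\|V-V^\tau\|^2$ on this set. In terms of the currents at buses with inverters, the set is a product of disks. The ellipsoid method [21] therefore computes $V^\tau$ to $t$ bits in time polynomial in $L$, $t$ and the length of $\tau$.

It remains to round to an exactly feasible point. At each bus with inverters, the equilibrium satisfies $V_k=-jx_kJ_k$, where

$$x_k=\frac{|V_k^\tau|}{(1-\tau)\overline J_k}.$$

For arbitrary $x\ge0$, these relations and (1) give $(A^{-1}+\operatorname{diag}x)J=jV_g$, restricted to those buses. The Hermitian part of $A^{-1}$ is $A^{-1}B(A^{-1})^*\succ0$. So the solution is unique, and it is Lipschitz in $x\ge0$ with constant $2^{\mathrm{poly}(L)}$.

Replace $x$ by a sufficiently accurate nonnegative rational vector and solve the linear system exactly. Then every $P_i$ is zero, the original ratings hold, and the cost is at most $\kappa(v_1+\tau v_g)+\tau$. Taking $\tau=\min(\varepsilon,1)\,2^{-\mathrm{poly}(L)}$ completes the proof. ∎

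## Appendix D: Proof of Theorem 3, Part 2

A vertex cover of a hypergraph is a set of vertices that meets every edge. We use the following result.

**Lemma 1** (Dinur, Guruswami, Khot and Regev [20]). *For every $q\ge3$ and every sufficiently small $\nu>0$, it is NP-hard to distinguish $q$-uniform hypergraphs on $p$ vertices that have a vertex cover of size at most $(\frac1{q-1}+\nu)p$ from those whose vertex covers all have size at least $(1-\nu)p$.*

Hence, for every $\sigma\in(0,1/2)$, there is a $q\ge3$ for which it is NP-hard to distinguish these cases:

- **Yes:** some vertex cover has at most $\sigma p$ vertices.
- **No:** every vertex cover has more than $p/2$ vertices.

We first describe two kinds of bus and then build the network. The theorem follows from Claims 1 and 2. Throughout, the network is uniform and every $\overline P_i$ is $\infty$.

### Wedge buses

Let $K>0$ and $0<\delta\le\beta\le\pi/2$. A *wedge bus* with direction $\theta$ and half-width $\beta$ has $J^b_k=-Ke^{j\theta}$. It hosts a storage-free inverter rated $3K$ and an inverter rated $K\cos\beta$ with $\underline P=-\infty$. The second inverter is omitted if $\beta=\pi/2$.

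**Lemma 2.** *Let a wedge bus $k$ have voltage $z\ne0$, at angular distance $\chi\in[0,\pi]$ from $\theta$. Suppose that $y:=(YV)_k$ satisfies $|y|\le K(1-\cos\delta)$.*

1. *If the constraints at this bus can be met, then $\chi\ge\beta-\delta$.*
2. *If $\chi\ge\beta+\delta$, then they can be met.*

*Proof.* The bus current is $J_k=-Ke^{j\theta}+y$. The total active power is therefore $K|z|(s-\cos\chi)$ for some real $s$ with $|s|\le1-\cos\delta$. Also,

$$\cos x-\cos(x+\delta)=2\sin(x+\tfrac\delta2)\sin\tfrac\delta2\ge1-\cos\delta\qquad(0\le x\le\pi-\delta).$$

The two inverters can absorb at most $K|z|\cos\beta$. Feasibility thus gives $\cos\chi\le\cos\beta+1-\cos\delta\le\cos(\beta-\delta)$, which proves part 1.

For part 2, assign the current $-K\cos\beta\,z/|z|$ to the second inverter and the remainder to the first. The remainder has magnitude at most $3K$. Its power is $K|z|(s-\cos\chi+\cos\beta)\ge0$. ∎

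### Sensor buses

A *sensor* of level $\alpha>0$ and weight $w$ is a bus joined to $q$ other buses by lines of weight $w/q$, and to nothing else. It has $J^b_k=-jw\kappa^2\alpha$ and one storage-free inverter rated $w\kappa^2\alpha$. Let $\mu$ be the mean voltage of its $q$ neighbors, and write its own voltage as $\mu+(\rho+j)\xi$.

**Lemma 3.**

1. *If $\operatorname{Im}\mu\le0$, then $\xi=0$ meets the constraints at the sensor.*
2. *Whenever these constraints are met,*

$$(\alpha-\operatorname{Im}\xi)\operatorname{Im}\mu\le|\operatorname{Re}\mu-\alpha|\,|\xi|+\rho|\xi|^2 . \tag{13}$$

3. *The lines of the sensor contribute at least $w|\xi|^2$ to (2).*

*Proof.* By (1), the inverter current is

$$-jw\kappa^2\alpha+w(\rho-j)(\rho+j)\xi=w\kappa^2(\xi-j\alpha).$$

The current limit is thus $|\xi|^2\le2\alpha\operatorname{Im}\xi$, which implies $\operatorname{Im}\xi\ge0$. The power is given by

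$$\begin{aligned}\frac{P}{w\kappa^2}&=\operatorname{Re}\big[(\mu+(\rho+j)\xi)(\xi^*+j\alpha)\big]\\&=(\operatorname{Re}\mu-\alpha)\operatorname{Re}\xi-(\alpha-\operatorname{Im}\xi)\operatorname{Im}\mu+\rho|\xi|^2-\alpha\rho\operatorname{Im}\xi .\end{aligned}$$

Setting $\xi=0$ gives part 1. The inequalities $P\ge0$ and $\operatorname{Im}\xi\ge0$ give part 2. By convexity, the lines contribute at least $w|(\rho+j)\xi|^2\ge w|\xi|^2$. ∎

At $\mu=\alpha$, the Thévenin voltage seen by the sensor, with its neighbors held fixed, has magnitude $\rho\alpha=R\overline I$. This is the LoS boundary for maximum reactive current, and the linear term on the right of (13) vanishes there.

### Construction

The following constants depend only on $\rho$ and $\varepsilon$. Choose a positive integer $D$ with $D^2\ge4\kappa^2/\varepsilon$, and put

$$\gamma=D^{-2},\qquad a=\min\{1,\varepsilon/(4\rho)\},\qquad \sigma=\gamma a^2/200 .$$

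Choose an integer $M>2(1+\rho)/a^2$, and take $q$ from Lemma 1 for this $\sigma$.

Given a $q$-uniform hypergraph with $p$ vertices and edge set $\mathcal E$, put

$$N=800M^2q^2D^3(|\mathcal E|+p),\qquad \delta=2\arctan(N^{-2}),\qquad w=M^2N^2,\qquad b=\frac{2}{p\,a^2q^2\delta^2}.$$

Then

$$N^{-2}\le\delta\le2N^{-2},\qquad 4q\delta\le1,\qquad b\ge a^{-2}. \tag{14}$$

The network has the following buses.

- **Hub**, with voltage $c$. It is a wedge bus with $\theta=2\delta-\pi/2$ and $\beta=\pi/2$. A line of weight $\gamma$ joins it to the reference node.
- **Main bus**, with voltage $c+d$. It has $J^b_k=K+1$ and one storage-free inverter rated $K$. A line of weight $1$ joins it to the hub.
- **Vertex buses**, one for each vertex $u$, with voltage $z_u$. Each is a wedge bus with $\theta=-(2q-2)\delta$ and $\beta=2q\delta$. A line of weight $b$ joins it to the hub.
- **Sensors**, one for each edge $T\in\mathcal E$ and each level $\alpha=a+\ell/N$, $\ell=0,\dots,DN$. Each has weight $w$ and is joined to the vertex buses of $T$. Write $\mu_T=\frac1q\sum_{u\in T}z_u$.

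Every bus has a path to the reference node, so $B\succ0$. The matrix $B$ does not depend on $K$. Choose an integer $K$, of polynomial size, with

$$K\ge\frac{2\rho\kappa(D+1)}{\varepsilon},\qquad K\ge\frac{2\kappa\max_k\sqrt{B_{kk}}}{1-\cos\delta}. \tag{15}$$

By (12), the hypothesis on $y$ in Lemma 2 then holds at every wedge bus whenever $\|V\|\le2$.

Since $e^{j\delta}=(N^2+j)/(N^2-j)$ and $\kappa^2$ is rational, all data have rational real and imaginary parts. The instance is computable in polynomial time.

**Claim 1.** *In the Yes case, $v_0\le(1+\varepsilon)/\kappa$.*

*Proof.* Let $C$ be a vertex cover with $|C|\le\sigma p$. Set

$$c=1+j\tan3\delta,\qquad d=-\frac{\rho+j}{\kappa^2},\qquad z_u=\begin{cases}1-j\tan4q\delta,&u\in C,\\ c,&u\notin C,\end{cases}$$

and set $\xi=0$ at every sensor.

**Cost.** Since $\tan x\le2x$ on $[0,1]$, the two values of $z_u$ differ by at most $10q\delta$. The contributions to (2) are bounded as follows.

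- The main line contributes $\kappa^{-2}$.
- The reference line contributes $\gamma|c|^2\le2\gamma$.
- The vertex lines contribute at most $\sigma p\,b\,(10q\delta)^2=200\sigma/a^2=\gamma$.
- Each sensor contributes at most $w(10q\delta)^2\le400M^2q^2/N^2$. There are at most $2DN|\mathcal E|$ sensors, so together they contribute at most $\gamma$.

Hence $\|V\|^2\le\kappa^{-2}+4\gamma\le(1+\varepsilon)/\kappa^2$. In particular $\|V\|\le2$, so Lemma 2 applies.

**Feasibility.** The main inverter carries the current $K+1+(\rho-j)d=K$. Its power is $K(1-\rho/\kappa^2)>0$.

The hub has $\chi=\pi/2+\delta$, and each vertex bus has $\chi=(2q+1)\delta$ or $\chi=(2q+2)\delta$. Part 2 of Lemma 2 covers all these buses.

Every edge $T$ meets $C$, and convexity of the tangent gives $\tan4q\delta\ge q\tan4\delta$. Therefore

$$q\operatorname{Im}\mu_T\le(q-1)\tan3\delta-\tan4q\delta\le0 .$$

Part 1 of Lemma 3 covers the sensors. ∎

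**Claim 2.** *If $v_0\le1-\varepsilon$, the hypergraph has a vertex cover with at most $p/2$ vertices.*

*Proof.* Take a feasible point with $\|V\|\le1-\varepsilon$. By (2), (14) and part 3 of Lemma 3,

$$|d|\le1-\varepsilon,\qquad |c|\le D,\qquad |z_u-c|\le a,\qquad |\xi|\le\frac1{MN}\ \text{ at every sensor}. \tag{16}$$

**The hub is away from zero.** The main current $K+1+(\rho-j)d$ has real part at most $K$. Hence

$$\rho\operatorname{Re}d\le-1-\operatorname{Im}d\le-\varepsilon .$$

Its power is nonnegative, so

$$(K+1)\operatorname{Re}(c+d)\ge-\kappa|d|\,|c+d|\ge-\kappa(D+1).$$

By (15), $\operatorname{Re}(c+d)\ge-\varepsilon/(2\rho)$. It follows that $\operatorname{Re}c\ge\varepsilon/(2\rho)\ge2a$. With (16), this gives

$$a\le\operatorname{Re}z_u\le a+D\quad\text{for every vertex }u. \tag{17}$$

**Each vertex chooses a side.** The arguments of $c$ and of all $z_u$ lie in $(-\pi/2,\pi/2)$. At the hub, part 1 of Lemma 2 excludes the interval $(3\delta-\pi,\delta)$. Hence $\operatorname{Im}c>0$.

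At a vertex bus, the same lemma gives $\arg z_u\ge\delta$ or $\arg z_u\le-(4q-3)\delta\le-q\delta$. Let $C$ be the set of vertices of the second kind. By (17),

$$\operatorname{Im}z_u\ge a\delta\quad(u\notin C),\qquad \operatorname{Im}z_u\le-aq\delta\quad(u\in C).$$

**The set $C$ is small.** Since $\operatorname{Im}c>0$, each $u\in C$ contributes at least $b(aq\delta)^2=2/p$ to (2). Thus $|C|\le p/2$.

**The set $C$ is a cover.** Suppose that an edge $T$ misses $C$. Then $\operatorname{Im}\mu_T\ge a\delta\ge a/N^2$. By (17), some sensor of $T$ has a level with $|\operatorname{Re}\mu_T-\alpha|\le1/N$. For this sensor, $\alpha-\operatorname{Im}\xi\ge a-1/M\ge a/2$. Now (13) and (16) yield

$$\frac{a^2}{2N^2}\le\frac1{MN^2}+\frac{\rho}{M^2N^2}\le\frac{1+\rho}{MN^2}.$$

This contradicts $M>2(1+\rho)/a^2$. ∎

Claims 1 and 2 prove part 2 of Theorem 3. Given a factor $\kappa'<\kappa$, choose $\varepsilon$ with $\kappa'(1+\varepsilon)/\kappa<1-\varepsilon$. A $\kappa'$-approximation of $v_0$ would then separate the Yes and No cases. Together with part 1, this proves the last statement of the theorem. ∎

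## Appendix E: Proof of Theorem 4

Fix an equilibrium, and let $\Delta$ denote the deviation from it. Put $E=\sum_i|\Delta I_i|^2/\eta_i$.

*Proof of Part 1.* Projections are nonexpansive, and (1) gives $\operatorname{Re}(j\Delta J^*\Delta V)=-\|\Delta V\|^2$. Comparing (6) with (9), we obtain

$$E^{t+1}\le E^t-(\Delta V^t)^*(2B-\Gamma)\Delta V^t .$$

Summing over $t$ shows that $V^t\to V^r$, and hence $J^t\to J^r$.

If $V^r_k=0$, the powers at bus $k$ tend to zero because the currents are bounded. If $V_k^r\ne0$, then $|J_k^r|=\overline J_k$. This forces $I_i^t\to I_i^r$ for every inverter at that bus, so again $P_i^t\to0$. ∎

*Proof of Part 2.* Put $s=\operatorname{Re}(j\Delta J^*\mathbf X\dot J)$. The numbers $\lambda_iI_i$ and $jV^r_{k(i)}$ lie in the outward normal cones of the $i$th disk at $I_i$ and $I_i^r$, respectively. Monotonicity of the normal cone and (8) give, almost everywhere,

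$$\tfrac12\dot E\le\operatorname{Re}(j\Delta J^*\Delta V)=-\Delta J^*\mathbf X\Delta J+s/\omega. \tag{18}$$

Also $\lambda_i\operatorname{Re}(\dot I_i^*I_i)=0$ almost everywhere, because $|I_i|$ is maximal whenever $\lambda_i>0$. Hence

$$\sum_i\frac{|\dot I_i|^2}{\eta_i}=\operatorname{Re}(j\dot J^*V)=\frac{d}{dt}\Big[\operatorname{Re}(j\Delta J^*V^r)-\tfrac12\Delta J^*\mathbf X\Delta J\Big]-\rho s. \tag{19}$$

Define

$$\Lambda=\tfrac12\rho\omega E+\tfrac12\Delta J^*\mathbf X\Delta J-\operatorname{Re}(j\Delta J^*V^r).$$

Inequality (10) holds for all currents within the ratings, so $\Lambda\ge0$. When (18) and (19) are combined, the terms in $s$ cancel:

$$\dot\Lambda\le-\rho\omega\,\Delta J^*\mathbf X\Delta J-\sum_i|\dot I_i|^2/\eta_i .$$

Thus $\Delta J$ and $\dot J$ are square integrable, which implies $\Delta J\to0$. By (8), $\Delta V$ is square integrable as well. ∎
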